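# Global convergence of the primal interior-point method for minimax optimization: a short proof and a correction

Claude

*Autonomous unpublished manuscript*

### Abstract:

We revisit the global convergence theorem in the 2005 report of Lukšan, Matonoha and Vlček. As in that report, the functions are bounded from below and have bounded first and second derivatives on the convex hull of a level set, the barrier satisfies only the basic condition, and computations are exact. One of the five assertions of the theorem says that the barrier gradient tends to zero along the whole sequence. We show by a one-dimensional example that this assertion is false in general. From two short lemmas we prove that it holds along a subsequence and that the other four hold as stated. All five hold along the whole sequence if the multipliers are taken from suitable nearby iterates. Hence every cluster point is a KKT point. Under the uniform decrease inequality on which the original proof relies, the first lemma and one elementary estimate give the original statement in full.

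### Keywords:

Nonsmooth optimization, minimax optimization, interior-point methods, barrier functions, global convergence, counterexample.

## 1 Introduction

We are concerned with minimizing

$$F(x)=\max_{1\le i\le m} f_i(x),\qquad x\in R^n,$$

where the smooth functions $f_i$ satisfy the hypotheses of [5].

**Assumption 1.** There is $\underline F\in R$ with $f_i(x)\ge\underline F$ for all $i$ and $x$.

**Assumption 2.** For a sufficiently large $\overline F$, each $f_i$ is twice continuously differentiable on the convex hull of $\mathcal L=\{x:F(x)\le\overline F\}$. On this hull, $\|\nabla f_i\|\le\overline g$ and $\|\nabla^2f_i\|\le\overline G$ for some positive constants $\overline g,\overline G$.

A point $x$ is a KKT point with multiplier $u\in R^m$ if

$$\sum_{i=1}^m u_i\nabla f_i(x)=0,\quad \sum_{i=1}^m u_i=1,\quad u_i\ge0,\quad u_i\,(F(x)-f_i(x))=0. \tag{1}$$

The method of [5] looks for such points by means of the function

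$$B(x,z;\mu)=z+\mu\sum_{i=1}^m\varphi(z-f_i(x)),\qquad z>F(x),\quad\mu>0,$$

with a barrier $\varphi$ of the following kind.

**Condition 1.** The function $\varphi:(0,\infty)\to R$ is twice continuously differentiable, decreasing and strictly convex, and $\varphi(t)\to\infty$ as $t\to0$. Its derivative is increasing and strictly concave, and $\varphi'(t)\to0$ as $t\to\infty$.

It follows that $\varphi'$ maps $(0,\infty)$ bijectively onto $(-\infty,0)$ and that $\varphi''$ is positive and decreasing. The barrier may be unbounded from below, as $-\log t$ is.

The method produces points $x_k$, levels $z_k$, parameters $\mu_k$ and multipliers $u_k$. Theorem 1 of [5] asserts that the choice $v_k=u_k$ satisfies

$$\lim_{k\to\infty}\sum_{i=1}^m v_{k,i}\nabla f_i(x_k)=0 \tag{2}$$

and, for $1\le i\le m$,

$$\sum_{l=1}^m v_{k,l}=1,\quad v_{k,i}\ge0,\quad z_k-f_i(x_k)\ge0,\quad \lim_{k\to\infty}v_{k,i}\,(z_k-f_i(x_k))=0. \tag{3}$$

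**This statement cannot be proved as printed, because (2) can fail for $v_k=u_k$.** The proof in [5] uses inequality (33) of that report, by which each line search lowers the barrier function by at least a fixed multiple of its squared gradient norm. The multiple, however, depends on a bound for the Hessian matrix, and this bound is lost as $\mu_k\to0$.

We keep the algorithm and the hypotheses unchanged and prove the following for every infinite run in exact arithmetic.

- With $v_k=u_k$, all of (3) holds, and (2) holds along a subsequence.
- Both (2) and (3) hold along the whole sequence with $v_k=u_{j(k)}$, for suitable $j(k)\ge k$ such that $x_{j(k)}-x_k\to0$.
- If inequality (33) of [5] is granted, the printed statement holds in full.

The argument is shorter than that of [5], although it also has to fill the gap. A single algebraic identity gives a monotone merit function. It replaces the differentiation with respect to $\mu$ and the infinite product in Lemmas 7 and 8 of [5]. Keeping $z$ fixed in the line search estimate makes implicit differentiation unnecessary, and one inequality replaces the subsequence analysis of complementarity. No result of [5] is used.

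The report [5] has a journal version [6] and was extended to generalized minimax functions in [7] and [8]. Our references to numbered statements, and our correction, concern [5] only. The lower bound in our Lemma 1 is taken from the proofs of Lemmas 6 and 8 there. The closest other work is [4] and [3], where a shift makes the logarithmic barrier monotone in $\mu$ under a boundedness assumption, and step sizes are balanced against a prescribed, slowly decreasing $\mu_k$. Slow variation of the parameter is also used for exponential smoothing in [9]. For a recent smoothing method analysed through its outer iterates, see [10]. The line search estimate follows the usual pattern of [1], and the path length argument in Theorem 1(c) is a standard device from trust-region theory [2].

Section 2 recalls the method and Section 3 its parameter updates. Section 4 contains the convergence proof and Section 5 the counterexample.

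## 2 Description of the method

As $z$ runs through $(F(x),\infty)$, the derivative $\partial B/\partial z=1+\mu\sum_i\varphi'(z-f_i(x))$ increases strictly from $-\infty$ to $1$. So $B(x,\cdot\,;\mu)$ has a unique minimizer $z(x;\mu)$, and we denote the minimum by $B(x;\mu)$. For an iterate $(x_k,\mu_k)$, put

$$z_k=z(x_k;\mu_k),\qquad u_{k,i}=-\mu_k\varphi'(z_k-f_i(x_k)),\qquad g_k=\sum_{i=1}^m u_{k,i}\nabla f_i(x_k).$$

By construction,

$$\sum_{i=1}^m u_{k,i}=1,\qquad u_{k,i}>0,\qquad z_k-f_i(x_k)>0. \tag{4}$$

We state the algorithm in the setting of Theorem 1 of [5]: arithmetic is exact, and the tolerances and the lower bound on $\mu$ are zero.

**Algorithm 1.**

**Data:** $x_1\in R^n$, $\mu_1=\overline\mu>0$, $\overline\Delta>0$, $\beta,\varepsilon_1\in(0,1)$, $\varepsilon_0\in(0,1]$, $0<\underline c\le1\le\overline c$. For $k=1,2,\dots$ perform the following steps.

**Step 1:** *Direction.* Choose $d_k$ such that

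$$-g_k^Td_k\ge\varepsilon_0\|g_k\|\|d_k\|,\qquad \underline c\|g_k\|\le\|d_k\|\le\overline c\|g_k\|. \tag{5}$$

**Step 2:** *Line search.* Among the trial steps $s=\beta^l\min(1,\overline\Delta/\|d_k\|)\,d_k$, $l=0,1,\dots$, let $s_k$ be the first that satisfies

$$B(x_k+s;\mu_k)\le B(x_k;\mu_k)+\varepsilon_1g_k^Ts. \tag{6}$$

If $d_k=0$, then $s_k=0$. Set $x_{k+1}=x_k+s_k$.

**Step 3:** *Update.* Determine $\mu_{k+1}$ by Procedure A or Procedure B below.

In [5], $d_k$ is a Newton or variable metric direction, and restarts ending with $d_k=-g_k$ enforce (5). We need no other information about it.

## 3 Barrier parameter update

The two procedures of [5] have parameters $\underline g\in(0,\infty]$, $\lambda\in(0,1)$, $\sigma>0$ and $\rho\in(0,1]$.

**Procedure A.** If $\|g_k\|\ge\underline g$, then $\mu_{k+1}=\mu_k$. Otherwise

$$\mu_{k+1}=\min\Big[\max\Big(\lambda\mu_k,\frac{\mu_k}{1+\sigma\mu_k}\Big),\ \max\big(\|g_k\|^2,10^{-2k}\big)\Big].$$

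**Procedure B.** If $\|g_k\|^2\ge\rho\mu_k$, then $\mu_{k+1}=\mu_k$. Otherwise $\mu_{k+1}=\|g_k\|^2$.

A run is called infinite if $\mu_k>0$ for all $k$. We use only two properties, which both procedures have:

$$\min\Big(\frac{\mu_k}{1+\sigma\mu_k},\ \|g_k\|^2\Big)\le\mu_{k+1}\le\mu_k, \tag{7}$$

$$\liminf_{k\to\infty}\|g_k\|=0\quad\Longrightarrow\quad\mu_k\to0. \tag{8}$$

Property (7) is read off from the formulas. Property (8) follows from the monotonicity of $\mu_k$. Indeed, Procedure A gives $\mu_{k+1}\le\max(\|g_k\|^2,10^{-2k})$ whenever $\|g_k\|<\underline g$, and Procedure B always gives $\mu_{k+1}\le\|g_k\|^2/\rho$.

## 4 Global convergence

Denote the decrease achieved by the $k$-th line search by

$$D_k=B(x_k;\mu_k)-B(x_{k+1};\mu_k).$$

By (5) and (6), $D_k\ge\varepsilon_0\varepsilon_1\|g_k\|\|s_k\|\ge0$.

**Lemma 1.** *Let Assumption 1 and Condition 1 hold. There is a number $W_1$, determined by the functions $f_i$, $\varphi$ and by $x_1,\overline\mu$, such that*

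$$z_k\le W_1\ \text{ for all } k,\qquad \sum_k D_k\le W_1-\underline F.$$

**Proof.** Put $M=2\overline\mu$. With $t=z-\underline F>0$, we have $B(x,z;M)\ge\underline F+t+mM\varphi(t)$. The right-hand side is convex in $t$ and has a stationary point, so $B(x,z;M)\ge b$ for some constant $b$. Since $B$ is affine in $\mu$, we have for $0<\mu<M$

$$\frac{M\,B(x,z;\mu)-\mu b}{M-\mu}=z+\frac{\mu}{M-\mu}\big(B(x,z;M)-b\big). \tag{9}$$

Let $W(x;\mu)$ be the minimum of (9) over $z$. The left-hand side shows that the minimum is attained at $z(x;\mu)$, and that $W(x;\mu)$ is an affine function of $B(x;\mu)$ with slope at least $1$. The right-hand side shows that $W(x;\mu)\ge z(x;\mu)$ and that $W(x;\mu)$ is nondecreasing in $\mu$. Hence $W_k=W(x_k;\mu_k)$ satisfies

$$W_{k+1}\le W(x_{k+1};\mu_k)\le W_k-D_k,\qquad W_k\ge z_k>\underline F.$$

Both assertions follow. $\square$

From now on, "sufficiently large" in Assumption 2 means $\overline F\ge W_1$. Thus $x_k\in\mathcal L$, and $\|g_k\|\le\overline g$ by (4). Define $\tau_k>0$ and $\kappa_k>0$ by

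$$-\mu_k\varphi'(\tau_k)=2,\qquad\kappa_k=\mu_k\varphi''(\tau_k).$$

**Lemma 2.** *Let Assumptions 1, 2 and Condition 1 hold. Then each line search terminates, and there is $c_0>0$, independent of $k$, such that*

$$\|s_k\|\ge c_0\|g_k\|/(1+\kappa_k).$$

**Proof.** We omit the index $k$ and may assume $g\ne0$. Put $t_i=z-f_i(x)$. Since $u_i\le1$ and $\varphi'$ is concave,

$$1\le\mu\varphi'(t_i)-\mu\varphi'(\tau)\le\kappa\,(t_i-\tau).$$

Thus $F(x)\le z-\tau-1/\kappa$.

Let $\|s\|\le1/(\overline g\kappa)$, and move along the segment from $x$ to $x+s$. As long as $F\le z$, we stay in $\mathcal L$, so $F$ has grown by at most $1/\kappa$ and $F\le z-\tau$. By continuity, $F\le z-\tau$ on the whole segment. There we have $0<-\mu\varphi'(z-f_i)\le2$ and $0<\mu\varphi''(z-f_i)\le\kappa$.

With $z$ fixed, the function $B(\cdot\,,z;\mu)$ has gradient $g$ at $x$. Its Hessian matrix

$$\sum_{i=1}^m\big(-\mu\varphi'(z-f_i)\nabla^2f_i+\mu\varphi''(z-f_i)\nabla f_i\nabla f_i^T\big)$$

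has norm at most $2L$ on the segment, where $L=m(\overline G+\overline g^2\kappa)$. Therefore

$$B(x+s;\mu)\le B(x+s,z;\mu)\le B(x;\mu)+g^Ts+L\|s\|^2.$$

Now take a trial step with $\|s\|\le(1-\varepsilon_1)\varepsilon_0\|g\|/L$. It satisfies $\|s\|\le1/(\overline g\kappa)$, and (5) gives $L\|s\|^2\le-(1-\varepsilon_1)g^Ts$. So it passes the test (6). The first trial step has length $\min(\overline\Delta,\|d\|)$, and consequently

$$\|s_k\|\ge\min\big(\overline\Delta/\overline g,\ \underline c,\ \beta(1-\varepsilon_1)\varepsilon_0/L\big)\,\|g_k\|.$$

Since $L\le m(\overline G+\overline g^2)(1+\kappa_k)$, the lemma follows. $\square$

**Theorem 1.** *Let Assumptions 1, 2 and Condition 1 hold, and consider an infinite run of Algorithm 1 with Procedure A or B.*

*(a) We have $\liminf_{k\to\infty}\|g_k\|=0$ and $\mu_k\to0$.*

*(b) Relations (3) hold with $v_k=u_k$.*

*(c) There are indices $j(k)\ge k$ with $x_{j(k)}-x_k\to0$ such that (2) and (3) hold with $v_k=u_{j(k)}$.*

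*(d) If in addition $D_k\ge c\|g_k\|^2$ for some $c>0$ and all $k$, which is inequality (33) of [5], then (2) and (3) hold with $v_k=u_k$.*

**Proof.** (a) By (8), it suffices to prove the first assertion. Suppose that $\|g_k\|\ge\varepsilon>0$ for all large $k$. Lemmas 1 and 2 give $\sum_k1/(1+\kappa_k)<\infty$, so $\kappa_k\to\infty$ and $\sum_k1/\kappa_k<\infty$. Since $\kappa_k\le\overline\mu\varphi''(\tau_k)$, the nonincreasing sequence $\tau_k$ tends to zero, and hence so does $\mu_k$.

For large $k$ we thus have $\mu_{k+1}<\varepsilon^2\le\|g_k\|^2$, and (7) yields $1/\mu_{k+1}\le1/\mu_k+\sigma$. Concavity of $\varphi'$ and convexity of $\varphi$ give, in turn,

$$\varphi''(\tau_k)(\tau_k-\tau_{k+1})\le\varphi'(\tau_k)-\varphi'(\tau_{k+1})=\frac2{\mu_{k+1}}-\frac2{\mu_k}\le2\sigma,$$

$$\varphi(\tau_{k+1})-\varphi(\tau_k)\le\frac{2(\tau_k-\tau_{k+1})}{\mu_{k+1}}\le\frac{4\sigma}{\mu_{k+1}\varphi''(\tau_k)}\le\frac{4\sigma(1+\sigma\overline\mu)}{\kappa_k}.$$

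Summation shows that $\varphi(\tau_k)$ is bounded from above. This contradicts $\tau_k\to0$.

(b) In view of (4), only the limit needs proof. Put $t_{k,i}=z_k-f_i(x_k)\le W_1-\underline F$, and let $\eta>0$. Use $u_{k,i}\le1$ if $t_{k,i}\le\eta$, and $u_{k,i}\le\mu_k|\varphi'(\eta)|$ otherwise. This gives

$$0\le u_{k,i}t_{k,i}\le\max\big(\eta,\ \mu_k|\varphi'(\eta)|(W_1-\underline F)\big). \tag{10}$$

Let $k\to\infty$ and then $\eta\to0$.

(c) By Lemma 1, the tails $R_k=\sum_{l\ge k}\|g_l\|\|s_l\|$ tend to zero. Put $\eta_k=\sqrt{R_k}+1/k$. By (a), there is a first index $j=j(k)\ge k$ with $\|g_j\|\le\eta_k$. Since $\|g_l\|>\eta_k$ for $k\le l<j$,

$$\|x_j-x_k\|\le R_k/\eta_k\le\eta_k\to0.$$

Assumption 2 and (4) now give

$$\Big\|\sum_{i=1}^m u_{j,i}\nabla f_i(x_k)\Big\|\le(1+\overline G)\eta_k,\qquad 0\le u_{j,i}t_{k,i}\le\big(z_k-F(x_k)\big)+u_{j,i}t_{j,i}+2\overline g\eta_k.$$

For the last inequality we used $F(x_k)-f_i(x_k)\le t_{j,i}+2\overline g\eta_k$. Both bounds tend to zero by (b), because

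$$0<z_k-F(x_k)\le\sum_{i=1}^m u_{k,i}t_{k,i}\to0.$$

The remaining relations in (3) follow from (4).

(d) Lemma 1 gives $\sum_k\|g_k\|^2<\infty$, which implies (2). Then $\mu_k\to0$ by (8), and (3) follows from (4) and (10). $\square$

Part (d) is the statement of [5] under the inequality used there. Its proof needs neither Lemma 2 nor the argument in (a).

**Corollary 1.** *Under the assumptions of Theorem 1, every cluster point of $\{x_k\}$ satisfies (1) with some cluster point $u$ of $\{u_k\}$.*

**Proof.** Take a subsequence along which $x_k$ tends to the given point and $u_{j(k)}$ converges. Pass to the limit in Theorem 1(c), using $z_k-F(x_k)\to0$. $\square$

This is Corollary 3 of [5], read as asserting the existence of a suitable $u$. Theorem 1(a) also shows that the run meets the stopping test $\|g_k\|\le\underline\varepsilon$, $\mu_k\le\underline\mu$ for any positive $\underline\varepsilon$ and $\underline\mu$.

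## 5 A counterexample

We now show that the limit inferior in Theorem 1(a) cannot be replaced by a limit. The reason is that a minimizer of $B(\cdot\,;\mu)$ can have a large gradient after $\mu$ has been reduced.

Let $n=1$, $m=2$, $\varphi(t)=-\log t$ and $a=9999\cdot10^{10}$. Choose a smooth nondecreasing function $p$, bounded from below, with $p(t)=t$ for $t\ge-2000a$. Set

$$f_1(x)=p(ax/2),\qquad f_2(x)=p(-ax). \tag{11}$$

Then $F(x)=\max(ax/2,-ax)$. The level sets are compact, Assumptions 1, 2 and Condition 1 hold, and $0$ is the only KKT point. The large value of $a$ serves to make the run in Theorem 2(a) independent of the choice of directions.

For $|x|\le2000$ both functions are linear. In the variable $y=ax/\mu$ we have

$$B(x;\mu)=\mu h(y)-2\mu\log\mu,\qquad h(y)=\min_\zeta\big[\zeta-\log(\zeta-y/2)-\log(\zeta+y)\big].$$

The multipliers $u_1=1/(\zeta-y/2)$ and $u_2=1/(\zeta+y)$ satisfy

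$$u_1+u_2=1,\qquad\frac1{u_2}-\frac1{u_1}=\frac{3y}2,\qquad h'(y)=\frac{u_1}2-u_2=\frac{1-3u_2}2,$$

and $g=ah'(y)$. Thus $u_2$ decreases strictly with $y$. It equals $1/2$ at $y=0$, equals $1/3$ at $y=1$, and is below $2/(3y)$ for $y>0$. Hence $h'$ is strictly increasing and

$$h'(1)=0,\qquad h'<\tfrac12,\qquad h'(y)\le-\tfrac14\ \ (y\le0),\qquad h'(y)\ge\tfrac14\ \ (y\ge4). \tag{12}$$

We write $y_k=ax_k/\mu_k$.

**Theorem 2.** *Apply Algorithm 1 to problem (11) with the logarithmic barrier.*

*(a) Use Procedure A with $\underline g=1$ and $\beta=1/10$. Give the other parameters their default values from [5], in particular $\overline\mu=1$, $\overline\Delta=1000$, $\underline c=10^{-10}$, $\varepsilon_1=10^{-4}$ and $\lambda=0.85$. Start at $x_1=10^4/a$. For any directions satisfying (5), the run is infinite and $g_k\ge a/4$ for every odd $k$.*

*(b) With Procedure B and $\rho<1$, no infinite run satisfies $g_k\to0$.*

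**Proof.** (a) We show by induction that, for $j\ge0$,

$$\mu_{2j+1}=\mu_{2j+2}=10^{-4j},\qquad y_{2j+1}=10^4,\qquad y_{2j+2}=1.$$

Let $k=2j+1$, $\mu_k=10^{-4j}$ and $y_k=10^4$, as is the case for $j=0$. By (12), $g_k\ge a/4>\underline g$, so $\mu_{k+1}=\mu_k$. By (5), $d_k<0$ and $|d_k|\ge\underline c\,a/4>\overline\Delta$. The trial steps are therefore $-10^{3-l}$. All trial points lie in $[-1000,1]$ and correspond to

$$y=10^4-9999\cdot10^{13+4j-l}.$$

If $l<13+4j$, then $y\le-89990$, and (12) gives

$$h(y)\ge h(0)+89990/4>h(0)+5000>h(10^4).$$

These steps are rejected. If $l=13+4j$, then $y=1$, and the step is accepted because

$$h(10^4)-h(1)\ge9996/4>\varepsilon_1\cdot9999\,h'(10^4).$$

Thus $y_{k+1}=1$ and $g_{k+1}=0$, so $x_{k+2}=x_{k+1}$. Since $\lambda>10^{-4}$, Procedure A gives $\mu_{k+2}=10^{-2(k+1)}=10^{-4(j+1)}$. Hence $y_{k+2}=10^4$, which completes the induction.

(b) The iterates lie in a compact set, so $x_k\to0$ by Corollary 1. Suppose that $g_k\to0$. Then $h'(y_k)\to0$, so $y_k\to1$. Put $y_k^+=ax_{k+1}/\mu_k$. For large $k$, (6) gives $h(y_k^+)\le h(y_k)\to h(1)$. As $h$ is strictly convex with minimizer $1$, we obtain $y_k^+\to1$. Therefore

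$$\mu_{k+1}/\mu_k=y_k^+/y_{k+1}\to1.$$

But $\mu_k\to0$ by Theorem 1(a), so the parameter is reduced infinitely often, each time with $\mu_{k+1}/\mu_k<\rho<1$. This is a contradiction. $\square$

Theorem 2(a) refutes (2) for $v_k=u_k$. It also refutes inequality (33) of [5] in the setting $\mu_k\to0$, since for odd $k$ we have $D_k=\mu_k(h(10^4)-h(1))\to0$ while $g_k\ge a/4$.

The run in (a) uses a finite threshold $\underline g$, which [5] allows. We do not decide whether $g_k\to0$ can fail for Procedure A with $\underline g=\infty$. Theorem 1 covers that case as well.
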